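\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CG}{C_{GD}}
\DeclareMathOperator{\Traj}{Traj}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\mx}{mx}

\title{A remainder-free generalization bound for gradient-trained\\ ReLU networks based on entropy in the tangent bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

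\begin{abstract}
Gradient methods reach only a small part of the parameter space of a large network. R\'acz, Petreczky, Csert\'an and Dar\'oczy used this to prove a PAC bound for ReLU networks, but their bound contains an additive linearization error and needs a sample independent of the training set. We remove both restrictions. Our bound has order $\CG\Gamma^2\log N/\sqrt N$, where $N$ is the sample size, $\CG$ is the total step budget, and $\Gamma$ measures the size and the \emph{fourth} root of the metric entropy of the network's gradients. It holds for every architecture, width, depth and initialization, simultaneously for all learning rate and batch schedules. Two steps of gradient descent attain it up to the logarithm, and the analogous statement for a ball of parameters is false. For deep fully connected networks we deduce the rate $\tilde O(N^{-1/2})$ at every width, under deterministic conditions on the initial weights.
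\end{abstract}

\section{Introduction and related work}

Networks with many more parameters than examples often predict well, although they are able to fit random labels \cite{zhang}. The best understood instance is the regime of the Neural Tangent Kernel (NTK, \cite{jacot}), where a wide network is replaced by its linearization at the initial weights. This replacement costs an additive error that decreases with the width but not with the sample size.

R\'acz et al.\ \cite{racz} take this route for the ReLU networks that gradient descent on a fixed training set $D$ can reach from $\theta_0$, with any learning rates, inside a ball $B_\varepsilon(\theta_0)$. For a sample $S$ of size $N$ independent of $D$, their main theorem bounds the generalization gap by
\begin{equation}\label{eq:old}
K_{\LL}K_{\theta_0}+\frac{2K_{\LL}K_xK_{\nabla_0}C_{TS}\CG}{\sqrt N}+K_{\LL}H(\theta)+B\sqrt{\frac{2\log(4/\delta)}{N}}.
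\end{equation}
The loss is $K_\LL$-Lipschitz and bounded by $B$. The constants $K_x$, $K_{\theta_0}$ and $K_{\nabla_0}$ bound the input, the initial output and the initial gradient. The constant $C_{TS}$ bounds the Tangent Sensitivity $\partial^2f/\partial x\,\partial\theta$, and $\CG$ is a weighted sum of learning rates. The first term is easy to remove. The real obstacle is $H(\theta)$, which comes from the Taylor remainder and is controlled only as the width tends to infinity.

More is known at a Gaussian initialization. For width $m$ and fixed depth, Chen et al.\ \cite{chen21} obtain
\begin{equation}\label{eq:chen}
\tilde O\Big(\min\big\{\varepsilon\sqrt{m/N},\ \varepsilon/\sqrt N+\varepsilon^{4/3}m^{-1/6}\big\}\Big).
\end{equation}
Li et al.\ \cite{li} reach optimal rates for deep ReLU networks when $m\gtrsim N^3$, and ask for a comparable complexity estimate at polylogarithmic width. The regression rates of Zhou et al.\ \cite{zhou} also need width polynomial in $N$. Spectral bounds \cite{bartlett} allow any initialization, but grow like $\sqrt m$ when expressed through the Euclidean distance from it. This factor has been removed for sufficiently smooth activations \cite{dg19} and for one hidden layer \cite{dg24}; see also \cite{leixie}.

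Other bounds use the training algorithm directly. The nonconvex stability bounds of \cite{hardt,richards} and the loss path kernel bound of \cite{chen25} assume a Lipschitz gradient, which excludes ReLU. Amir et al.\ \cite{als} localize gradient descent for convex generalized linear problems. The complexity measure closest to ours is the Gaussian width of the loss gradients, which Banerjee et al.\ \cite{banerjee} combine with a gradient domination condition. A bounded Gaussian width requires entropy $O(r^{-2})$ at scale $r$. We allow entropy $O(r^{-4})$ and need no domination condition.

\subsection{Our contribution}

In short, we show that gradient methods generalize at the rate $\tilde O(N^{-1/2})$ whenever the gradient of the network at a single input takes sufficiently few distinguishable values. The network is never linearized.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces the first three terms of \eqref{eq:old} by one explicit term. The sample may be the training set, and the hypothesis on the network concerns only the observed inputs. The theorem includes a margin bound with rate $\tilde O(1/N)$.
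\item Corollary~\ref{cor:deep} applies it to deep ReLU networks of any width. The initial weights need not be random.
\item Theorem~\ref{thm:lower} shows that the bound on the gap is sharp up to one logarithm. With entropy $r^{-p}$ the worst-case rate is $N^{-\min\{1/2,\,2/p\}}$, up to that logarithm. At the critical value $p=4$, uniform convergence over a ball can be as slow as $N^{-1/4}$.
\end{itemize}

The tools are classical: Maurey's sampling argument for convex hulls \cite{pisier,ckp}, the dual Sudakov inequality \cite{ptj}, and ghost samples for data-dependent classes (see \cite{foster}). Multiplying two entropy estimates is an idea from the analysis of fixed kernels \cite{smola,williamson}. The expansion of the iterates in past gradients appears in \cite{domingos,racz}. What we add is a way to run the multiplication for a nonlinear, nonsmooth model, through an induction in which covers of the reachable parameters and of their gradients refine each other. Our count of switching neurons follows \cite{allenzhu}. The lower bound adapts the memorize-then-overfit constructions of \cite{feldman,akl,ssk,livni}.

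\section{Problem setup}
\subsection{Notations}

Let $S=((x_i,y_i))_{i\le N}$, with $N\ge2$, be an i.i.d.\ sample from a distribution on $\R^{n_{in}}\times\{-1,1\}$. For a model $f(\theta,x)$ with $\theta\in\R^P$ and a loss $\ell$, put
\[
\LL(\theta)=\E\,\ell(f(\theta,x),y),\qquad \LL^S_{emp}(\theta)=\frac1N\sum_{i=1}^N\ell(f(\theta,x_i),y_i).
\]
Vector norms are Euclidean and matrix norms are spectral unless marked otherwise. The letter $c$ denotes absolute constants. All sets and suprema that occur are assumed measurable.

A \emph{ReLU network} is an acyclic graph in which each hidden neuron applies $\relu$ to a weighted sum of its predecessors, and the output is a weighted sum. A constant input is allowed. Each weight is a constant or a constant multiple of a coordinate of $\theta$, so skip connections, shared weights and frozen weights are covered. The \emph{activation pattern} at $(\theta,x)$ is the set of neurons with positive preactivation. Freezing it turns $f$ into a polynomial in $\theta$. The gradient of this polynomial is the \emph{tangent feature}
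\[
\phi(\theta,x)=\nabla_\theta f(\theta,x),
\]
which is what backpropagation computes with $\relu'(0)=0$.

Before $S$ is drawn we fix an initialization $\theta_0$, a convex set $\Omega\ni\theta_0$ such as $B_\varepsilon(\theta_0)$, and a budget $\CG>0$. For a finite set $X$ of inputs, let $\Traj(X)$ consist of the points of all finite sequences $\theta_0,\theta_1,\dots,\theta_T\in\Omega$ such that, for each $t\le T$,
\begin{equation}\label{eq:traj}
\theta_t=\theta_0-\sum_{s<t}\sum_{x\in X}a_{t,s,x}\,\phi(\theta_s,x)
\quad\text{for some reals with}\quad
\sum_{s<t}\sum_{x\in X}|a_{t,s,x}|\le \CG .
\end{equation}
In this notation we identify a sample with its set of inputs. For gradient descent on $n$ examples, the budget is $\sum_t\eta(t)\frac1n\sum_i|\frac{\partial\ell}{\partial f}(\theta_{t-1},x_i)|$. This is the constant of \cite{racz}, with the absolute values that its proof requires. Condition \eqref{eq:traj} also covers multi-pass SGD, momentum and gradient norm clipping. Learning rates, batches and stopping times may depend on the data in any way, and the training loss may differ from $\ell$.

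\subsection{Tangent Entropy}

Tangent Sensitivity controls the length of the tangent features. Indeed, a network without biases satisfies $\phi(\theta,x)=\frac{\partial^2f}{\partial x\partial\theta}(\theta,x)\,x$, so $\norm{\phi}\le C_{TS}K_x$ \cite{racz}. Theorem~\ref{thm:lower} below shows that short features alone do not prevent overfitting. We therefore also count how many different features one input can produce. Let $\mathcal N(V,r)$ be the least number of closed Euclidean balls of radius $r$ that cover $V$.

\begin{definition}
The Tangent Entropy at the input $x$ and scale $r>0$ is
\[
\Ent(x,r)=\sup_{\bar\theta\in\R^P}\log\mathcal N\Big(\big\{\phi(\theta,x):\theta\in\Omega,\ \|\theta-\bar\theta\|\le12\,\CG\, r\big\},\ r\Big).
\]
We summarize all scales by the number
\[
\Gamma_N(x)=\sup_{r>0}\ r\,\min\{\Ent(x,r),N\}^{1/4}.
\]
\end{definition}

The definition involves one input at a time and no labels. It is also local: at a fine scale, only parameters in a small ball are compared.

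\section{PAC bound}

To include the setting of \cite{racz}, we allow an additional training set $D$ of size $n\ge0$, fixed before $S$ is drawn. The usual generalization gap corresponds to $D=\emptyset$.

\begin{assumption}\label{ass:loss}
The loss takes values in $[0,B]$ and is $K_\LL$-Lipschitz in its first argument.
\end{assumption}
\noindent Neither convexity nor smoothness is required.

\begin{assumption}\label{ass:feat}
Every input $x$ of $D\cup S$ satisfies $\sup_{\theta\in\Omega}\norm{\phi(\theta,x)}\le G$ and $\Gamma_N(x)\le\Gamma$.
\end{assumption}
\noindent Nothing is assumed about unseen inputs. For a network without biases whose Tangent Sensitivity is at most $C_{TS}$ on $\Omega$, one may take $G=C_{TS}K_x$. Proposition~\ref{prop:gamma} supplies values of $\Gamma$.

\begin{theorem}\label{thm:main}
Consider any ReLU network and any $\theta_0$, and let Assumption~\ref{ass:loss} hold. Fix $G>0$, $\Gamma\ge0$ and $\delta\in(0,1)$, and put
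\[
C_*=\CG\max\{G,\Gamma\}^2 .
\]
With probability at least $1-\delta$ over $S$, if Assumption~\ref{ass:feat} holds, then
\begin{equation}\label{eq:main}
\forall\theta\in\Traj(D\cup S):\quad
\LL(\theta)-\LL^S_{emp}(\theta)\le c\,K_\LL C_*\frac{\log(n+N)}{\sqrt N}+4B\sqrt{\frac{\log(4/\delta)}{N}}.
\end{equation}
For each fixed $\gamma>0$, the same statement holds with the inequality replaced by
\begin{equation}\label{eq:margin}
\PP\big(yf(\theta,x)\le0\big)\le\frac4N\,\#\{i:y_if(\theta,x_i)\le\gamma\}+c\,\frac{(1+C_*/\gamma)^2\log(n+N)+\log(1/\delta)}{N}.
\end{equation}
\end{theorem}

The width, the depth, the input dimension and the number of steps do not appear. The proof applies equally to any model that is continuously differentiable in $\theta$. The quantity that takes over the role of $H(\theta)$ is $\Gamma$, and it can be estimated in several ways.

\begin{proposition}\label{prop:gamma}
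Let the network have $U$ hidden neurons. Fix $x$, and suppose that $\norm{\phi(\theta,x)}\le G$ and $\norm{\phi(\theta,x)-\phi(\theta_0,x)}\le\omega$ for all $\theta\in\Omega$.
\begin{enumerate}
\item[(a)] Always $\Gamma_N(x)^2\le\omega^2\sqrt N$.
\item[(b)] Suppose that at each $\theta\in\Omega$ at most $k$ neurons differ in state from $\theta_0$. Suppose also that $\phi(\cdot,x)$ is $\kappa$-Lipschitz on each subset of $\Omega$ with constant activation pattern, and $24\kappa\CG\le1$. Then $\Gamma_N(x)^2\le\omega^2\sqrt{k\log(U+1)}$.
\item[(c)] For a fully connected network without biases, $\Ent(x,r)\le24UG/r$ and $\Gamma_N(x)^2\le5G^2\sqrt U$.
\end{enumerate}
\end{proposition}

The direct estimate of the Taylor remainder behind $H(\theta)$ is $\omega\norm{\theta-\theta_0}\le\CG G\omega$. By (a), the contribution of $\Gamma$ to \eqref{eq:main} is at most of order $K_\LL\CG\,\omega^2\log(n+N)$. Thus, with no further hypothesis, the movement of the features enters quadratically instead of linearly. Parts (b) and (c) do not involve $N$, so the whole bound tends to zero at a fixed width.

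Both effects can be combined. Consider the network with $L\ge1$ hidden layers of width $m$ in the NTK parametrization, with all matrices trained:
\begin{equation}\label{eq:net}
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\,\relu(z_l),\qquad f=z_{L+1}\in\R .
\end{equation}
With the pattern frozen, write $J_{l,p}=\partial z_p/\partial z_l$ for $1\le l\le p\le L+1$. Let $\beta_l\in\R^m$ be the gradient of $f$ with respect to $\relu(z_l)$.

\begin{assumption}\label{ass:deep}
We have $\Omega=B_\varepsilon(\theta_0)$ with $\varepsilon\ge1$. For a constant $A\ge1$ and every input of $S$:
\begin{enumerate}
\item[(i)] on $\Omega$, all $\norm{J_{l,p}}$ and $\norm{h_0},\dots,\norm{h_L}$ are at most $A$;
\item[(ii)] at $\theta_0$, $\norm{\beta_l}_\infty\le A/\sqrt m$ for $l\le L$;
\item[(iii)] at $\theta_0$, $\#\{j:|z_{l,j}|\le s\}\le A(sm+1)$ for $l\le L$ and $s>0$.
\end{enumerate}
\end{assumption}
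\noindent Condition (i) follows from bounds on the spectral norms of the layers. Conditions (ii) and (iii) can be checked by one forward and one backward pass before training, so $\theta_0$ may, for example, be pretrained on other data.

\begin{corollary}\label{cor:deep}
Fix $A,\varepsilon\ge1$. Assumption~\ref{ass:deep} implies Assumption~\ref{ass:feat} with $D=\emptyset$, $G^2=2LA^4$ and $\Gamma^2=70A^9L^4\varepsilon\sqrt{\log N}$. Hence, under Assumption~\ref{ass:loss} and for every width $m\ge1$, with probability at least $1-\delta$, Assumption~\ref{ass:deep} implies
\[
\forall\theta\in\Traj(S):\quad
\LL(\theta)-\LL^S_{emp}(\theta)\le cK_\LL A^9L^4\,\frac{\CG\,\varepsilon\log^{3/2}N}{\sqrt N}+4B\sqrt{\frac{\log(4/\delta)}N}.
\]
\end{corollary}

For Gaussian weights, unit inputs and fixed depth, Assumption~\ref{ass:deep} holds with high probability with $A=O(\log(mN/\delta))$, once $m\ge\varepsilon^2$ and $m\gtrsim\log(N/\delta)$ (Lemma~\ref{lem:gauss}). At constant radius and budget we therefore get $\tilde O(N^{-1/2})$ from logarithmic width on. In comparison, \eqref{eq:chen} is only $\tilde O(N^{-1/8})$ at $m=N^{3/4}$, and \cite{li} needs $m\gtrsim N^3$. The price is a factor $\CG\,\varepsilon$ where those works have $\varepsilon$.

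Next we show that $C_*$ is the right quantity in \eqref{eq:main}.

\begin{theorem}\label{thm:lower}
Let $1\le k\le N$ be integers and $G,\CG>0$. There are a ReLU network, a distribution, and a $1$-Lipschitz loss with $B=2\CG G^2$, with the following properties for $\theta_0=0$ and $\Omega=\R^P$. For each input in the support, $\phi(\cdot,x)$ has norm at most $G$ and takes at most $e^{3k}$ values. Thus Assumption~\ref{ass:feat} holds with $\Gamma=(3k)^{1/4}G$. Two steps of full-batch gradient descent on $S$ give $\theta_2\in\Traj(S)$ with $\norm{\theta_2}\le\CG G$ and
\[
\E\big[\LL(\theta_2)-\LL^S_{emp}(\theta_2)\big]\ge\frac{\CG\Gamma^2}{250\sqrt N}=\frac{C_*}{250\sqrt N}.
\]
\end{theorem}

We draw two consequences. First, let $\CG=1$, $G\le1$ and $\Ent(x,r)\le3r^{-p}$. Then $\Gamma_N(x)^2=O(1+N^{1/2-2/p})$, so Theorem~\ref{thm:main} gives the rate $N^{-\min\{1/2,2/p\}}\log N$. Theorem~\ref{thm:lower} matches the power of $N$: take $k=G=1$ for $p\le4$, and $k=N$, $G=N^{-1/p}$ for $p>4$.

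Second, take $k=N$, $G=N^{-1/4}$ and budget $N^{1/4}$. The resulting network has $\Gamma<2$ for every budget, and its unit ball contains a data-dependent parameter with expected gap at least $N^{-1/4}/250$. Yet all parameters reachable with budget $1$ have gap $O(\log N/\sqrt N)$. So $\Traj$ cannot be replaced by a ball of radius $\CG\max\{G,\Gamma\}$ in Theorem~\ref{thm:main}.

The idea behind the proof of Theorem~\ref{thm:main} is that the same features act twice. They move the parameters, by \eqref{eq:traj}, and they determine how the output responds to a move. Suppose that describing a feature to precision $r$ costs $\lambda=(\Gamma/r)^4$ nats. Then $O(\lambda)$ nats locate a reachable parameter within distance $O(\CG r)$. The remaining displacement matters only through its inner products with features, so another $O(\lambda)$ nats determine the output within $O(\CG r^2)$. Output precision $\alpha$ therefore costs about $(\CG\Gamma^2/\alpha)^2$ nats, as for a linear class. Appendix~\ref{app:main} gives the proof. The other results are proved in Appendices~\ref{app:gamma} and~\ref{app:lower}.

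\section{Discussion and future work}

We have replaced the linearization error in the bound of \cite{racz} by a measure of the variety of the tangent features, and determined how the worst-case gap depends on it. Some limitations remain. Compared with the second term of \eqref{eq:old}, our leading term has a logarithm and a large absolute constant, and it uses the features on a convex set containing the trajectories. We report no experiments and do not claim numerically useful values.

The network of Theorem~\ref{thm:lower} has shared and frozen weights and size exponential in $k$. It does not show that the factor $\CG\,\varepsilon$ in Corollary~\ref{cor:deep} is necessary. The corollary concerns reachable networks, so it does not settle the question of \cite{li} for the whole ball, and its constant $A$ may grow with the depth. It would be useful to have a version of Theorem~\ref{thm:main} that depends only on the trajectory actually followed, since such a bound could be evaluated during training.

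\appendix

\section{Rademacher complexity and covering}

The Rademacher complexity of a bounded set $\mathcal A\subset\R^N$ is $R(\mathcal A)=\E\sup_{a\in\mathcal A}\frac1N\sum_i\sigma_ia_i$, where the $\sigma_i$ are independent uniform signs. An $r$-net of a set is a collection of points, not necessarily in the set, such that each element of the set is within distance $r$ of one of them.

\begin{lemma}[Chaining]\label{lem:chain}
Suppose that for $0\le j\le j^*$ the set $\mathcal A$ has an $\alpha_j$-net in the maximum norm of size at most $e^{\nu_j}$. Let $\nu_j$ be nondecreasing, and let the net for $j=0$ be a single point. Then
\[
R(\mathcal A)\le\alpha_{j^*}+2\sum_{j=1}^{j^*}(\alpha_j+\alpha_{j-1})\sqrt{\nu_j/N}.
\]
\end{lemma}
\begin{proof}
Write each element as the level $0$ point, plus the differences of its successive approximations, plus a residual. The first part contributes $0$ and the residual at most $\alpha_{j^*}$. At level $j$ there are at most $e^{2\nu_j}$ differences, each of norm at most $(\alpha_j+\alpha_{j-1})\sqrt N$. Apply Massart's bound $R(F)\le\max_{a\in F}\norm a\sqrt{2\log|F|}/N$ (see \cite[Chapter 26]{ssbd}).
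\end{proof}

The next lemma is the dual Sudakov inequality \cite{ptj}. We recall Talagrand's proof \cite[Section 3.3]{lt} to fix the constants.

\begin{lemma}\label{lem:sudakov}
Let $p$ be a seminorm on $\R^P$ with $\E p(\xi)\le w$, where $\xi$ is standard Gaussian and $w>0$. For $\lambda>0$, every subset of a Euclidean ball of radius $\rho$ contains a $4\rho w/\sqrt\lambda$-net of itself with respect to $p$, of size at most $2e^{\lambda/2}$.
\end{lemma}
\begin{proof}
Center the ball at $0$, and put $s=\rho/\sqrt\lambda$ and $Q=\{p\le2sw\}$. Markov's inequality gives $\PP(s\xi\in Q)\ge1/2$. Since $Q$ is symmetric, for $\norm u\le\rho$ we have
\[
\PP(s\xi\in u+Q)=e^{-\norm u^2/(2s^2)}\,\E\big[\cosh(\langle u,\xi\rangle/s)\mathbf 1_Q(s\xi)\big]\ge\tfrac12e^{-\lambda/2}.
\]
Points at pairwise $p$-distance greater than $4sw$ give disjoint translates of $Q$, so there are at most $2e^{\lambda/2}$ of them. A maximal such family in the subset is the required net.
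\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The following identity is the only property of ReLU networks used in this proof.

\begin{lemma}\label{lem:segment}
For all $\theta,\theta'$ and $x$,
\[
f(\theta',x)-f(\theta,x)=\int_0^1\big\langle\phi(\theta+u(\theta'-\theta),x),\ \theta'-\theta\big\rangle\,du .
\]
The same holds for each preactivation and its gradient.
\end{lemma}
\begin{proof}
By induction along the graph, after removing finitely many points, $[0,1]$ splits into intervals on which every preactivation is a polynomial in $u$ of constant sign, possibly zero. On each interval the pattern is constant, so the network coincides with one frozen polynomial and the chain rule applies. Integrate and use continuity at the endpoints.
\end{proof}

Call an input \emph{regular} if it satisfies the two inequalities of Assumption~\ref{ass:feat}. This notion does not depend on $S$. Fix a set $X$ of at most $M=n+2N$ regular inputs, and define
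\[
\Theta=\conv\Traj(X)\subset\Omega,\qquad V=\{0\}\cup\{\pm\phi(\theta,x):\theta\in\Theta,\ x\in X\}.
\]
The set $V$ is symmetric and contains $0$, and $\Theta$ is convex. Hence \eqref{eq:traj} and Lemma~\ref{lem:segment} give
\begin{gather}
\Theta\subset\theta_0+\CG\conv V,\label{eq:first}\\
|f(\theta,x)-f(\theta',x)|\le\sup_{v\in V}|\langle v,\theta-\theta'\rangle|\qquad(\theta,\theta'\in\Theta,\ x\in X).\label{eq:second}
\end{gather}
Let $j^*$ be the largest integer with $16^{j^*}<N$, and set
\[
r_j=2^{-j}\max\{G,\Gamma\},\qquad\mu=\log(2M+1),\qquad\lambda_j=2\cdot16^j+10^j\mu .
\]
Note that $\lambda_{j-1}\le\lambda_j/10$. For $x\in X$ and $0\le j\le j^*$ we have $\min\{\Ent(x,r_j),N\}\le(\Gamma/r_j)^4\le16^j<N$, and therefore
\begin{equation}\label{eq:ent}
\Ent(x,r_j)\le16^j .
\end{equation}

\begin{lemma}\label{lem:induction}
For $0\le j\le j^*$,
\[
\textup{(A$_j$)}\quad\log\mathcal N(V,r_j)\le\lambda_j,\qquad\qquad
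\textup{(B$_j$)}\quad\log\mathcal N(\Theta,6\CG r_j)\le6\lambda_j .
\]
\end{lemma}
\begin{proof}
The net $\{0\}$ proves (A$_0$).

\emph{(A$_0$), \dots, (A$_j$) imply (B$_j$).} Let $\pi_iv$ be a point of the $i$th net within distance $r_i$ of $v\in V$, with $\pi_0v=0$. For $1\le i\le j$ put $F_i=\{\pi_iv-\pi_{i-1}v:v\in V\}$. Then
\begin{equation}\label{eq:links}
\max_{e\in F_i}\norm e\le3r_i,\qquad\log|F_i|\le\lambda_i+\lambda_{i-1}\le1.1\lambda_i .
\end{equation}
Let $u=\sum_vq_vv$ be a finite convex combination of points of $V$, and put $u_i=\sum_vq_v(\pi_iv-\pi_{i-1}v)$. Then $\|u-\sum_{i=1}^ju_i\|\le r_j$. For each $i$, draw $8^{j-i}$ random elements of $F_i$ with mean $u_i$, all draws being independent, and let $\hat u_i$ be their average. We get
\[
\E\Big\|\sum_{i=1}^j(\hat u_i-u_i)\Big\|^2\le\sum_{i=1}^j\frac{9r_i^2}{8^{j-i}}=9r_j^2\sum_{i=1}^j2^{i-j}\le18r_j^2 .
\]
So some value of $\sum_i\hat u_i$ is within $(1+\sqrt{18})r_j\le6r_j$ of $u$. Over all $u$, the logarithm of the number of possible values is at most
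\[
\sum_{i=1}^j8^{j-i}\log|F_i|\le1.1\lambda_j\sum_{i=1}^j(8/10)^{j-i}\le6\lambda_j .
\]
Now \eqref{eq:first} gives (B$_j$).

\emph{(B$_j$) implies (A$_{j+1}$) for $j<j^*$.} The balls in (B$_j$) have radius $12\CG r_{j+1}$. By \eqref{eq:ent}, for each ball, each $x\in X$ and each sign, the corresponding part of $V$ has an $r_{j+1}$-net of size at most $\exp(16^{j+1})$. Adding the point $0$, we obtain
\[
\log\mathcal N(V,r_{j+1})\le6\lambda_j+16^{j+1}+\mu=28\cdot16^j+(6\cdot10^j+1)\mu\le\lambda_{j+1}.\qedhere
\]
\end{proof}

We now use the features a second time.

\begin{proposition}\label{prop:cover}
For $0\le j\le j^*$, the class $\{f(\theta,\cdot):\theta\in\Theta\}$ has a net of radius $\alpha_j=420\,C_*4^{-j}$ in the maximum norm on $X$, of size at most $e^{7\lambda_j}$. For $j=0$ the single function $f(\theta_0,\cdot)$ suffices.
\end{proposition}
\begin{proof}
By \eqref{eq:first} and \eqref{eq:second}, $|f(\theta,x)-f(\theta_0,x)|\le\CG G^2$, which settles $j=0$. For $j\ge1$ define the seminorm $p(u)=\sum_{i=1}^j\max_{e\in F_i}|\langle e,u\rangle|$. For every $v\in V$,
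\begin{equation}\label{eq:seminorm}
|\langle v,u\rangle|\le p(u)+r_j\norm u .
\end{equation}
We have $\log(2|F_i|)\le2\lambda_i$. The bound for the maximum of finitely many Gaussians and \eqref{eq:links} give
\[
\E p(\xi)\le\sum_{i=1}^j3r_i\sqrt{2\log(2|F_i|)}\le6r_j\sqrt{\lambda_j}\sum_{i=1}^j\Big(\frac2{\sqrt{10}}\Big)^{j-i}\le17r_j\sqrt{\lambda_j}.
\]
By (B$_j$), $\Theta$ splits into at most $e^{6\lambda_j}$ pieces, each inside a ball of radius $\rho=6\CG r_j$. By Lemma~\ref{lem:sudakov} with $\lambda=\lambda_j$, each piece contains a $68\rho r_j$-net for $p$ of size at most $2e^{\lambda_j/2}\le e^{\lambda_j}$. If $\theta'$ approximates $\theta$ in this net, then \eqref{eq:second} and \eqref{eq:seminorm} give
\[
\max_{x\in X}|f(\theta,x)-f(\theta',x)|\le68\rho r_j+2\rho r_j=420\,\CG r_j^2=\alpha_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $q$ be the probability that a random input is not regular. If $q>\log(1/\delta)/N$, then Assumption~\ref{ass:feat} holds with probability at most $e^{-qN}<\delta$, and there is nothing to prove. So assume $q\le\log(1/\delta)/N$.

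Let $S'=((x_i',y_i'))_{i\le N}$ be an independent copy of $S$, and let $X$ be the set of regular inputs of $D\cup S\cup S'$. Under Assumption~\ref{ass:feat} we have $\Traj(D\cup S)\subset\Traj(X)$. Exchanging $(x_i,y_i)$ with $(x_i',y_i')$ for any set of indices preserves both $X$ and the law of $(S,S')$.

\emph{Proof of \eqref{eq:main}.} Let $\tilde\ell$ equal the loss on regular inputs and $0$ elsewhere, and let $\tilde\LL$ denote its risks. Then $\LL-\LL^S_{emp}\le\tilde\LL-\tilde\LL^S_{emp}+Bq$. Let $\mathcal B$ be the event that Assumption~\ref{ass:feat} holds and some $\theta\in\Traj(D\cup S)$ satisfies $\tilde\LL(\theta)-\tilde\LL^S_{emp}(\theta)>u+B/\sqrt N$. Given such $S$ and $\theta$, Chebyshev's inequality shows that $\tilde\LL^{S'}_{emp}(\theta)\ge\tilde\LL(\theta)-B/\sqrt N$ with probability at least $3/4$. Making the exchanges at random, we get
\[
\PP(\mathcal B)\le\frac43\,\PP\Big(\sup_{\theta\in\Traj(X)}\frac1N\sum_{i=1}^N\sigma_ia_i(\theta)>u\Big),
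\]
where $a_i(\theta)$ is the value of $\tilde\ell$ at $(x_i',y_i')$ minus its value at $(x_i,y_i)$.

Condition on $S,S'$. By Proposition~\ref{prop:cover}, the set $\mathcal A$ of vectors $a(\theta)$ has $2K_\LL\alpha_j$-nets of size at most $e^{7\lambda_j}$. Since $4^{-j^*}\le4/\sqrt N$, Lemma~\ref{lem:chain} gives
\[
R(\mathcal A)\le\frac{cK_\LL C_*}{\sqrt N}\Big(1+\sum_{j=1}^{j^*}\big(\sqrt2+(\sqrt{10}/4)^j\sqrt\mu\big)\Big)\le\bar R:=c'K_\LL C_*\frac{\log(n+N)}{\sqrt N}
\]
for an absolute constant $c'$. Changing one $\sigma_i$ changes the supremum by at most $2B/N$. By McDiarmid's inequality, $\PP(\mathcal B)\le\delta$ for $u=\bar R+B\sqrt{2\log(4/(3\delta))/N}$. Finally, $q\le\sqrt q$ gives $u+B/\sqrt N+Bq\le\bar R+4B\sqrt{\log(4/\delta)/N}$.

\emph{Proof of \eqref{eq:margin}.} Let $j\ge0$ be the least integer with $420C_*4^{-j}\le\gamma/2$. Then $16^j\le c(1+C_*/\gamma)^2$. If $j>j^*$, then $16^j\ge N$ and \eqref{eq:margin} is trivial. Otherwise put $u=21\lambda_j+3\log(2/\delta)$.

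Let $e(\theta)$ be the probability that $x$ is regular and $yf(\theta,x)\le0$, and let $k(\theta)$ be the count in \eqref{eq:margin}. Let $\mathcal B'$ be the event that Assumption~\ref{ass:feat} holds and $Ne(\theta)>4k(\theta)+2u$ for some $\theta\in\Traj(D\cup S)$. For such $\theta$ we have $Ne(\theta)\ge8$. By Chebyshev's inequality, with probability at least $1/2$ the sample $S'$ contains at least $Ne(\theta)/2>2k(\theta)+u$ regular points with $yf(\theta,x)\le0$.

Let $\tilde f$ approximate $f(\theta,\cdot)$ in the level $j$ net of Proposition~\ref{prop:cover}. Let $\chi(x,y)$ be the indicator that $x$ is regular and $y\tilde f(x)\le\gamma/2$. On the event just described,
\[
Z=\sum_{i=1}^N\big(\chi(x_i',y_i')-2\chi(x_i,y_i)\big)>u .
\]
Now fix $S,S'$ and $\tilde f$, and make the exchanges at random. The summands are independent, and each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, we have $\E e^{Z/3}\le1$. The net depends only on $X$, so a union bound gives $\PP(\mathcal B')\le2e^{7\lambda_j-u/3}=\delta$. It remains to use $\PP(yf(\theta,x)\le0)\le e(\theta)+q$ and $\lambda_j\le(2+\mu)16^j$.
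\end{proof}

\section{Estimates of the Tangent Entropy}\label{app:gamma}

\begin{proof}[Proof of Proposition \ref{prop:gamma}]
(a) For $r\ge\omega$ one ball covers all features, so $\Ent(x,r)=0$.

(b) At most $\sum_{i\le k}\binom Ui\le(U+1)^k$ patterns occur. Inside a ball of radius $12\CG r$, the features belonging to one pattern have diameter at most $24\kappa\CG r\le r$. Thus $\Ent(x,r)\le k\log(U+1)$, and it vanishes for $r\ge\omega$.

(c) Let $L\le U$ be the number of hidden layers. The feature has $L+1$ blocks $s_lu_lv_l^T$, with unit vectors $u_l,v_l$ and $\sum_ls_l^2\le G^2$. The vector $v_1$ is determined by $x$, and $u_{L+1}=1$. The remaining unit vectors have total dimension $2U$. Approximate each by a unit vector within $r/(3G)$, which changes the feature by at most $2r/3$. Then approximate the vector $(s_l)$ within $r/3$. By the volumetric covering bound,
\[
\Ent(x,r)\le(2U+L+1)\log(1+6G/r)\le24UG/r .
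\]
As $\Ent(x,r)=0$ for $r\ge G$, we get $\Gamma_N(x)^4\le24UG^4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deep}]
Fix an input of $S$. Put $\tau=\sqrt{2/m}$, let $\Sigma_l$ be the diagonal $0$--$1$ matrix of active neurons in layer $l$, and let $g_l=J_{l,L+1}^T$. Then
\[
g_{L+1}=1,\qquad\beta_l=\tau W_{l+1}^Tg_{l+1},\qquad g_l=\Sigma_l\beta_l .
\]
The $l$th block of $\phi$ is $g_lh_{l-1}^T$. By (i), $\norm\phi^2\le(L+1)A^4\le2LA^4=G^2$.

\emph{Step 1: movement of the features.} Let $\theta,\theta'\in\Omega$ and $d=\norm{\theta-\theta'}$. Primes denote quantities at $\theta'$. The derivative of $z_p$ in a direction $(\Delta_l)$ is $\sum_{l\le p}J_{l,p}\Delta_lh_{l-1}$. By Lemma~\ref{lem:segment} and (i), for $p\le L$,
\begin{equation}\label{eq:forward}
\|z_p-z_p'\|\le A^2\sqrt L\,d,\qquad\|h_p-h_p'\|\le\tau A^2\sqrt L\,d .
\end{equation}
Unrolling the recursion for $g_l$ gives
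\[
g_l-g_l'=\sum_{p=l}^LJ_{l,p}^T\Big(\tau\Sigma_p(W_{p+1}-W_{p+1}')^Tg_{p+1}'+(\Sigma_p-\Sigma_p')\beta_p'\Big).
\]
Hence $\|g_l-g_l'\|\le\tau A^2\sqrt L\,d+AY$, where $Y=\sum_{p\le L}\|(\Sigma_p-\Sigma_p')\beta_p'\|$. Each block of $\phi$ therefore changes by at most $2\tau A^3\sqrt L\,d+A^2Y$ in Frobenius norm. There are at most $2L$ blocks, so
\begin{equation}\label{eq:move}
\norm{\phi(\theta,x)-\phi(\theta',x)}\le\frac{4A^3L}{\sqrt m}\,d+\sqrt{2L}\,A^2Y .
\end{equation}
In particular, the features belonging to one pattern have diameter at most $\rho=8A^3L\varepsilon/\sqrt m$.

\emph{Step 2: switching neurons.} Take $\theta'=\theta_0$ and $b=A^2\sqrt L\,\varepsilon$. A neuron that changes state satisfies $|z_{l,j}'|\le|z_{l,j}-z_{l,j}'|$. By (iii) and \eqref{eq:forward}, for every $s>0$ at most $A(sm+1)+b^2/s^2$ neurons of a layer do so. Choose $s=(b^2/(Am))^{1/3}$. Since $A\le(Amb)^{2/3}$, this number is at most
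\[
k=3(Amb)^{2/3},\qquad\text{and}\qquad k^3=27A^6Lm^2\varepsilon^2 .
\]
So at most $(m+1)^{kL}$ patterns occur on $\Omega$. By (ii), $Y\le LA\sqrt{k/m}$. By \eqref{eq:move}, all features lie within $(\rho+\bar\omega)/2$ of $\phi(\theta_0,x)$, where
\[
\bar\omega=2\sqrt2\,A^3L^{3/2}\sqrt{k/m},\qquad\text{and}\qquad\bar\omega^4k=1728A^{18}L^7\varepsilon^2 .
\]
The width cancels in the last expression.

\emph{Step 3: the three ranges of scales.} If $r\ge\max\{\rho,\bar\omega\}$ or $r\ge G$, then $\Ent(x,r)=0$.

If $\rho\le r<\bar\omega$, one ball per pattern gives $\Ent(x,r)\le kL\log(m+1)$. When $k<N$, we have $m\le k^{3/2}<N^{3/2}$, so $\log(m+1)\le2\log N$. When $k\ge N$, we have $N\le2kL\log N$. In both cases
\[
r^4\min\{\Ent(x,r),N\}\le2\bar\omega^4kL\log N=3456A^{18}L^8\varepsilon^2\log N .
\]

If $r<\min\{\rho,G\}$, then Proposition~\ref{prop:gamma}(c) with $U=mL$ gives
\[
r^4\Ent(x,r)\le24mLG^2\rho^2=3072A^{10}L^4\varepsilon^2 .
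\]
Since $N\ge2$, both bounds are at most $70^2A^{18}L^8\varepsilon^2\log N$. This proves the value of $\Gamma$, and Theorem~\ref{thm:main} gives the rest.
\end{proof}

The following standard computation is needed only for the comparison with earlier work. In it, $c_L$ denotes constants depending only on $L$.

\begin{lemma}\label{lem:gauss}
In \eqref{eq:net}, let the initial weights be independent standard Gaussians, and fix a unit vector $x$. Let $u\ge\log(2m)$ and $m\ge\max\{c_Lu,\varepsilon^2\}$. With probability at least $1-c_Le^{-u}$, conditions (i)--(iii) hold at $x$ with $A=c_Lu$.
\end{lemma}
\begin{proof}
Given $h_{l-1}$, the coordinates of $z_l$ are independent centered Gaussians of variance $\norm{h_{l-1}}^2$. We use Bernstein's inequality, Gaussian tail bounds and the usual bound on the norm of a Gaussian matrix. Outside an event of probability $c_Le^{-u}$, they give at $\theta_0$
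\[
\tfrac12\le\norm{h_l}\le2\ \ (l\le L),\qquad\norm{z_l}_\infty\le c\sqrt u\ \ (l\le L+1),\qquad\norm{W_l}\le3\sqrt m\ \ (l\ge2).
\]
On $\Omega$ we then have $\norm{h_1}\le4$ and $\tau\norm{W_l}\le6$ for $l\ge2$. This gives (i) with $A=4\cdot6^L$.

The count in (iii) is conditionally binomial with mean at most $2sm$. Apply Chernoff's bound at the dyadic values $s\in[1/m,1]$. By monotonicity, the count is at most $c(sm+u)$ for all $s>0$, with the required probability.

For (ii), let $\Pi$ be the projection onto $h_l^\perp$, so that $W_{l+1}=z_{l+1}h_l^T/\norm{h_l}^2+W_{l+1}\Pi$. Given $h_l$, the matrix $W_{l+1}\Pi$ is independent of $z_{l+1}$ and of the later matrices, and these determine $g_{l+1}$. Since $\langle z_{l+1},g_{l+1}\rangle=z_{L+1}$,
\[
\beta_l=\tau\big(z_{L+1}h_l/\norm{h_l}^2+\zeta\big),
\]
where $\zeta$ is conditionally a centered Gaussian with covariance $\norm{g_{l+1}}^2\Pi$. A Gaussian tail bound gives $\norm{\beta_l}_\infty\le c_L\sqrt{u/m}$.
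\end{proof}

A union bound with $u=\log(2c_LmN/\delta)$ covers all inputs of $S$. Corollary~\ref{cor:deep} is then applied conditionally on $\theta_0$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Distribution.} Let $P=2^k$. Index the coordinates of $\theta$ and $x$ by $q\in\{-1,1\}^k$, in a fixed order. Draw $j\in\{1,\dots,k\}$ and $s\in\{-1,1\}$ uniformly and independently, and set $x_q=sq_j$ and $y=1$. Then $\E x=0$. The loss is $\ell(f,y)=\min\{B,\max\{0,B/2-yf\}\}$ with $B=2\CG G^2$.

\emph{Network.} For $w\in\R^P$ consider the neurons $n_q=\relu(w_q-\sum_{q'<q}n_{q'})$. Their sum is $\mx(w)=\max\{0,\max_qw_q\}$. With the pattern frozen, this sum is $0$ if all $w_q\le0$, and otherwise it is $w_q$ for the first maximizing index $q$. Put $g=G/3$ and $b=\CG g/4$, and define
\[
f(\theta,x)=g\Big(\frac{\langle\theta,x\rangle}{4P}+\mx(\theta)+\mx\big((\theta_qx_q-b)_q\big)\Big).
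\]
Each of the three terms has gradient of norm at most $1$, so $\norm\phi\le G$. For fixed $x$, the feature takes at most $(P+1)^2\le e^{3k}$ values. Thus $\Ent(x,r)\le3k$, and it vanishes for $r\ge G$. This gives $\Gamma_N(x)\le(3k)^{1/4}G$ for every budget.

Since $f(0,x)=0$, Lemma~\ref{lem:segment} gives $|f(\theta,x)|\le G\norm\theta$. So the loss equals $B/2-f$ whenever $\norm\theta<\CG G$. All iterates below satisfy this condition.

\emph{Dynamics.} Let $(j_i,s_i)$ generate the $i$th example. Put
\[
\bar x=\frac1N\sum_ix_i,\qquad t_j=\sum_{i:j_i=j}s_i,\qquad Z=\max_q\bar x_q=\frac1N\sum_{j=1}^k|t_j| .
\]
Run gradient descent with learning rate $\CG/2$, so that two steps use the budget $\CG$. At $\theta_0=0$ no neuron is active, and $\theta_1=\CG g\,\bar x/(8P)$. If $Z=0$, then $\bar x=0$, $\theta_2=0$ and the gap is $0$. Otherwise let $q^*$ be the first maximizer of $\bar x_q$. All coordinates of $\theta_1$ are smaller than $b$ in absolute value, so the third term is inactive at $\theta_1$. Hence
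\[
\theta_2=\frac{\CG g}{4P}\,\bar x+\frac{\CG g}2\,e_{q^*},\qquad\norm{\theta_2}\le\CG g ,
\]
where $e_{q^*}$ is the coordinate vector.

\emph{Gap.} The gap is the empirical mean of $f(\theta_2,\cdot)$ minus its expectation. The first term of $f$ contributes $g\langle\theta_2,\bar x\rangle/(4P)\ge0$. The second does not depend on $x$. In the third, $|\theta_{2,q}|<b$ for $q\ne q^*$ and $\theta_{2,q^*}\ge2b$, so it equals $g(\theta_{2,q^*}-b)(1+x_{q^*})/2$. Consequently
\[
\LL(\theta_2)-\LL^S_{emp}(\theta_2)\ge\frac{gbZ}2=\frac{\CG G^2}{72}\,Z .
\]
With $\nu=N/k\ge1$ we have $\E t_j^2=\nu$ and $\E t_j^4\le\nu+3\nu^2\le4\nu^2$. H\"older's inequality gives $\E|t_j|\ge(\E t_j^2)^{3/2}(\E t_j^4)^{-1/2}\ge\sqrt\nu/2$. Thus $\E Z\ge\frac12\sqrt{k/N}$, and the expected gap is at least
\[
\frac{\CG G^2\sqrt k}{144\sqrt N}=\frac{\CG\Gamma^2}{144\sqrt{3N}}\ge\frac{\CG\Gamma^2}{250\sqrt N}.
\]
This completes the proof. \qed

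\end{document}
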